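\documentclass[journal,draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Counting Proof for Uniform Minors in Maximally Recoverable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the theorem of Grezet, Westerb\"ack, Freij-Hollanti, and Hollanti on the longest MDS code of dimension at least two obtained by puncturing and shortening a maximally recoverable code. The codes have dimension $k$, locality $r$ with $2\le r<k$, and one local parity per repair set. A single count of the surviving coordinates yields both the upper bound and the matching construction, in all dimensions at once. It also gives their lower bound on the field size, improved by one for some parameters.
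\end{abstract}

\section{Introduction}

A distributed storage system should rebuild a lost node from a few others while tolerating as many simultaneous failures as it can. \emph{Maximally recoverable locally recoverable codes} (MR-LRCs), also called partial MDS codes, serve both purposes \cite{chen07,blaum13,gopalan14}.

Consider a linear code over $\F_q$ of length $n$ and dimension $k$ whose coordinates are split into $g=n/(r+1)$ \emph{repair sets} of size $r+1$, with each symbol determined by the other $r$ symbols of its repair set. The code is an $(n,k,r)$ MR-LRC if any $k$ coordinates that include no whole repair set form an information set. We write
\[
h=n-k-g=gr-k
\]
for the number of global parities.

The main question about these codes is how large $q$ must be; see \cite{survey26} for a survey. One source of lower bounds is the \emph{maximum distance separable} (MDS) codes that can be derived from an MR-LRC. Gopalan, Huang, Jenkins, and Yekhanin \cite[Theorem 19]{gopalan14} punctured each repair set once and obtained $q\ge k+1$ for $h\ge2$. Horlemann-Trautmann and Neri \cite{horlemann17} gave further bounds under the MDS conjecture. By a different method, Gopi, Guruswami, and Yekhanin \cite{gopi19} proved bounds that are superlinear in $n$, for instance when $h\ge3$ is fixed, $g\ge h$, and $r$ grows.

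Grezet, Westerb\"ack, Freij-Hollanti, and Hollanti \cite{grezet19} studied the MDS codes that arise from puncturing and shortening together. These are the uniform minors of the matroid of the code, a matroid described earlier by Lalitha and Lokam \cite{lalitha15}. Their main theorem \cite[Theorem 2]{grezet19} gives the largest size of such a minor. Its proof describes the flats, applies the Scum Theorem, builds minors separately in four ranges of the rank, and compares their sizes. Two of the four constructions split into further cases.

In this letter, we replace these steps by one count. Suppose that a uniform minor has rank $t$ and size $s$, and that $m$ repair sets were left unpunctured. Each of these must keep more than $t$ coordinates, and each of the others has lost a coordinate to puncturing. This gives
\[
m(t+1)\le s\le h+t+m .
\]
The same inequalities guarantee that there is room to choose the minor, so we obtain the exact maximum in each rank (Proposition~\ref{prop:all}). The main theorem and the field size bound of \cite{grezet19} follow as Theorems~\ref{thm:main} and~\ref{thm:field}. The two ways to treat a repair set, puncturing it or shortening only a few of its coordinates, come from the constructions in \cite{gopalan14,grezet19}. What we add is the count. The proofs use no external result.

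\section{Preliminaries}

We recall the few notions that are needed; a general reference is \cite{oxley11}. The \emph{matroid} of a linear $[n,k]$ code is $M=(E,\rho)$, where $E$ is the set of coordinates and $\rho(A)$ is the rank of the columns indexed by $A$ in a generator matrix. Its \emph{size} is $|E|=n$ and its \emph{rank} is $\rho(E)=k$. A set $A$ is \emph{independent} if $\rho(A)=|A|$, and a \emph{basis} is an independent set of size $k$.

\begin{definition}
A matroid of size $s$ and rank $t$ is \emph{uniform}, written $U_s^t$, if all its $t$-subsets are bases. Equivalently, the corresponding code is MDS.
\end{definition}

\begin{definition}
Let $(X,Y,S)$ be a partition of $E$, with empty parts allowed. The \emph{minor} $M/X\setminus Y$ has ground set $S$ and rank function $A\mapsto\rho(X\cup A)-\rho(X)$. We say that $X$ is \emph{contracted} and $Y$ is \emph{deleted}.
\end{definition}

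This minor is the matroid of the code shortened at $X$ and punctured at $Y$. The following fact is standard \cite[Section 3.3]{oxley11}.

\begin{lemma}\label{lem:normal}
If $M$ has rank $k$, every minor of rank $t$ can be written as $M/X\setminus Y$ with $X$ independent and $|X|=k-t$.
\end{lemma}

\begin{proof}
Form the minor one element at a time. Deletion and contraction coincide for an element of rank zero, and also for an element whose deletion lowers the rank. Always delete in the first case and contract in the second. Then the contracted set stays independent, each contraction lowers the rank by one, and no deletion lowers it.
\end{proof}

\section{Uniform minors and the field size}

From now on, $M$ is the matroid of an $(n,k,r)$ MR-LRC, called an \emph{$(n,k,r)$-MR matroid}. Repair sets are dependent, so by the definition of an MR-LRC,
\begin{equation}\label{eq:bases}
\text{a $k$-set is a basis if and only if it contains no repair set.}
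\end{equation}
In particular $k\le gr$, that is, $h\ge0$. We first read off from \eqref{eq:bases} when a minor is uniform.

\begin{lemma}\label{lem:criterion}
Let $1\le t\le k$ and $s\ge t$. Then $M$ has a $U_s^t$ minor if and only if $E$ has a partition $(X,Y,S)$ with $|X|=k-t$ and $|S|=s$ such that
\begin{equation}\label{eq:criterion}
\text{every repair set disjoint from $Y$ has at least $t+1$ elements in $S$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix a partition with these sizes. A repair set lies in $X\cup T$ for some $t$-subset $T$ of $S$ exactly when it misses $Y$ and has at most $t$ elements in $S$. By \eqref{eq:bases}, condition \eqref{eq:criterion} therefore says that $X\cup T$ is a basis for every such $T$. This means that $X$ is independent and $M/X\setminus Y$ is $U_s^t$. By Lemma~\ref{lem:normal}, every $U_s^t$ minor has this form.
\end{proof}

We now count.

\begin{proposition}\label{prop:all}
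Let $M$ be an $(n,k,r)$-MR matroid and $1\le t\le k$. The largest size of a uniform minor of rank $t$ is
\[
n_t=h+t+m_t,\qquad\text{where}\quad
m_t=\begin{cases}
\min\{g,\,1+\lfloor h/t\rfloor\} & \text{if } t\le r,\\
0 & \text{if } t>r.
\end{cases}
\]
\end{proposition}

\begin{proof}
Take a partition as in Lemma~\ref{lem:criterion}, and let $m$ be the number of repair sets disjoint from $Y$. Then $|Y|\ge g-m$, so
\begin{equation}\label{eq:count}
m(t+1)\le |S|=n-(k-t)-|Y|\le h+t+m .
\end{equation}
Comparing the two ends gives $m\le 1+h/t$. Also $m\le g$, and \eqref{eq:criterion} forces $m=0$ if $t>r$. Hence $m\le m_t$ and $|S|\le n_t$.

Conversely, set aside $m=m_t$ repair sets and let $Y$ consist of one element from each of the others. Since
\[
m(t+1)\le h+t+m\le h+k+m=|E-Y|,
\]
we can pick $t+1$ elements from each repair set that was set aside and extend them to a set $S\subseteq E-Y$ of size $h+t+m$. Let $X$ consist of the remaining $k-t$ elements and apply Lemma~\ref{lem:criterion}.
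\end{proof}

Maximizing over $t$ gives \cite[Theorem 2]{grezet19}.

\begin{theorem}\label{thm:main}
Let $M$ be an $(n,k,r)$-MR matroid with $2\le r<k$. Among the uniform minors of rank at least two, the largest size is
\[
n'=\begin{cases}
n-\min\{g,\;k-r+\lceil k/r\rceil-1\} & \text{if } r=2,\\
n-\min\{g,\;k-r+1\} & \text{if } r\ge3.
\end{cases}
\]
\end{theorem}

\begin{proof}
Among the ranks $t>r$, the largest value of $n_t=h+t$ is $n_k=n-g$. Since $\lfloor h/r\rfloor=g-\lceil k/r\rceil$, we also have
\begin{equation}\label{eq:nr}
n_r=n-\bigl(k-r+\lceil k/r\rceil-1\bigr).
\end{equation}
This settles $r=2$.

Let $r\ge3$ and $c=k-r+1$. Then $n_r\le n-c$ because $k>r$, and $n_t\le n-k+t\le n-c$ for $t<r$. So the maximum is $n-g$ if $g\le c$. If $g>c$, let $X$ consist of one element from each of $c$ repair sets and let $Y=\emptyset$. By Lemma~\ref{lem:criterion} there is a $U_{n-c}^{r-1}$ minor, so the maximum is $n-c$.
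\end{proof}

The conditions that $k>r$ and that the rank is at least two are implicit in \cite{grezet19}, whose proof uses $\lceil k/r\rceil\ge2$ and whose list of minors starts at rank two. Neither can simply be dropped. If $k\le r$, then $M=U_n^k$ by \eqref{eq:bases} and the largest size is $n$, whereas the formula gives $n-1$ for $k=r\ge3$. Minors of rank at most one have at most $n-k+1$ elements, so admitting them changes nothing for $r\ge3$. For $r=2$ it can matter: when $(n,k,r)=(15,5,2)$, we have $n_1=11$ and $n'=10$.

Proposition~\ref{prop:all} also contains the four constructions of \cite[Propositions 4--7]{grezet19}. For $t\ge r$, the sizes found there equal $n_t$. For $2\le t<r$, the size found there is $n-k+t-\max\{0,\,g-\lceil h/t\rceil\}$, while
\begin{equation}\label{eq:compare}
n_t=n-k+t-\max\{0,\,g-1-\lfloor h/t\rfloor\}.
\end{equation}
The two agree unless $t$ divides $h$ and $h<gt$, in which case $n_t$ is larger by one. For example, when $(n,k,r)=(12,7,3)$, the earlier construction gives $U_5^2$. One obtains $U_6^2$ by contracting three elements of one repair set, deleting its fourth element, and contracting one element from each of the other two repair sets.

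The bound on the field size needs only rank two.

\begin{theorem}\label{thm:field}
If an $(n,k,r)$ MR-LRC over $\F_q$ has $k\ge2$ and $r\ge2$, then
\[
q\ge h+1+\min\{g,\,1+\lfloor h/2\rfloor\}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:all} gives an $[n_2,2]$ MDS code over $\F_q$. The columns of its generator matrix span distinct one-dimensional subspaces of $\F_q^2$. There are $q+1$ such subspaces, so $q\ge n_2-1$.
\end{proof}

For $r=2$, equation \eqref{eq:nr} turns this into $q\ge n-k-\lceil k/2\rceil+2$. For $r\ge3$, equation \eqref{eq:compare} shows that it implies $q\ge n-k+1-\max\{0,\,g-\lceil h/2\rceil\}$. These are the two bounds of \cite[Theorem 3]{grezet19}. The second is improved by one when $h$ is even and $h<2g$.

\section{Conclusion}

We determined the largest uniform minor of each positive rank in an MR-LRC with one local parity per repair set, using only the description \eqref{eq:bases} of the bases and the count \eqref{eq:count}. The main theorem and the field size bound of \cite{grezet19} are direct consequences. The resulting bound on $q$ is at most linear in $n$, and it leaves open the asymptotic gap between lower bounds and constructions discussed in \cite{gopi19,survey26}.

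\end{document}
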